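# A Sharp Limit to Finite Sample Variance Corrections for Linear GMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the linear GMM variance estimator can be corrected before its mean becomes infinite. We study cross-sectional IV and one-regressor difference GMM with $r$ over-identifying restrictions. The data are i.i.d. with all moments and a mildly regular density of full support, and the sample size is any sufficiently large number. The $s$-step and iterated estimators have a finite $p$th moment if and only if $p<r+1$. The doubly corrected standard error of Hwang, Kang, and Lee (2022), extended to $s$ steps, has one if and only if $p<(r+s)/(s+1)$. The variance estimator thus has a finite mean exactly when $r\ge s+3$. For iterated GMM, the Windmeijer and doubly corrected variance estimators have infinite mean for every $r$. No analytic correction of finite order that remains robust to misspecification can repair this. The jackknife can: under the rank condition, and a stability condition for iterated GMM, its bias is nonnegative and $O(n^{-1})$ whenever the variance exists.

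## 1 Introduction

Conventional standard errors for the efficient generalized method of moments (GMM) estimator are often too small. Windmeijer (2000, 2005) corrected them for estimation of the weight matrix. Hwang, Kang, and Lee (2022, HKL hereinafter) added a correction for the nonzero sample moment, and showed that the result is the misspecification-robust formula of Lee (2014) and Hansen and Lee (2021). HKL point out that their formula still omits some higher-order terms, which further corrections could estimate.

However, these corrections are justified by stochastic expansions, and an expansion does not establish that the bias being corrected is finite. Nor does it establish that the two-step or iterated estimator has a finite sample variance.

We settle both questions for the two examples in HKL: cross-sectional instrumental variables (IV), and difference GMM with one regressor. We assume i.i.d. data with all moments and a mildly regular density of full support. Heteroskedasticity and misspecification are unrestricted. Let $r$ be the number of over-identifying restrictions. For all sufficiently large $n$, the answers are as follows.

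| Quantity | Finite if and only if |
|---|---|
| Variance of the $s$-step or iterated estimator | $r\ge2$ |
| Mean of the conventional variance estimator, $s$-step or iterated | $r\ge4$ |
| Mean of the Windmeijer variance estimator, two-step | $r\ge4$ |
| Mean of the doubly corrected variance estimator, $s$-step | $r\ge s+3$ |
| Mean of either corrected variance estimator, iterated | never |

Thus each step that is corrected robustly uses up one over-identifying restriction. For two-step GMM with $r=4$, the second correction turns a finite bias into an infinite one. For iterated GMM with any $r\ge4$, either correction does so.

We then prove a lower bound for all further corrections of the same kind. Take any finite linear combination of fixed, almost everywhere continuous functions of sample moments, with coefficients depending on $n$. If it is consistent under misspecification, it has no finite mean in any case where the table says that the double correction has none. The jackknife lies outside this class. In regular models it differs from the double correction by $O_p(n^{-1})$, yet its bias is $O(n^{-1})$ for every $r\ge2$.

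These results concern bias and tails, and they leave the first-order validity of the corrected $t$ tests intact. With strong instruments, the samples responsible become rare as $n$ grows. With weak instruments they need not: we give a correctly specified example in which the $s$-step moment thresholds hold for the limit distributions.

The closest earlier work is on the existence of moments. Mariano (1972) and Kinal (1980) obtain the threshold $r+1$ for two-stage least squares (2SLS) with homoskedastic normal errors. Sargan (1978) studies three-stage least squares, and Sargan (1974) links the existence of moments to the validity of moment expansions. Andrews and Mikusheva (2026) improve on 2SLS by stabilizing it when the sample first stage is near zero, the event that also drives our first theorem. We know of no earlier exact thresholds for multi-step or iterated GMM with a heteroskedasticity-robust weight matrix, or for the corrected standard errors.

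For misspecified GMM, Hall and Inoue (2003) derive the limit theory. Andrews, Chen, and Tecchio (2025) recommend routine use of robust standard errors, and Kang (2026) studies efficiency. That literature concerns asymptotic variances rather than the expectations of their estimators.

Section 2 reviews the corrections. Section 3 gives the moment thresholds, and Section 4 treats iterated GMM. Section 5 proves the lower bound, and Section 6 gives the finite biases. Section 7 discusses examples. The Appendix contains the proofs.

## 2 The Windmeijer and Double Corrections

We observe $X_1,\dots,X_n$. The $q\times1$ moment function is $g(X,\theta)=b(X)-B(X)\theta$, where $\theta\in\mathbb R^k$ and $r=q-k\ge1$. The initial weight matrix is the inverse of the sample mean of $W(X_i)$. We consider three models.

**Model 1 (Cross-sectional IV).** Here $g=z(y-x'\theta)$ and $W(X)=zz'$. The first $k_1$ regressors, $0\le k_1<k$, are also the first $k_1$ instruments. An intercept, if present, is one of these. The vector $X$ collects $y$, the other (endogenous) regressors, and the nonconstant instruments.

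**Model 2 (Panel with a predetermined regressor).** Here $k=1$ and $T\ge3$. The entries of $g$ are $x_j(\Delta y_t-\theta\Delta x_t)$ for $1\le j<t\le T$. The entries of $W(X)$ are $x_jx_{j'}H_{tt'}$, where $H$ is tridiagonal with diagonal $2$ and off-diagonal $-1$. The data are $X=(x_1,\dots,x_T,\Delta y_2,\dots,\Delta y_T)$.

**Model 3 (Panel autoregression).** This is Model 2 with $x_t=y_{t-1}$ and $X=(y_0,\dots,y_T)$.

Write $\theta=(\alpha',\beta)'$, where $\alpha$ is absent if $k=1$. The parameter of interest is the scalar $\beta$. In Model 1 it may be the coefficient of any endogenous regressor.

Let $b,B,W,g(\theta)$, and $\Omega(\theta)$ be the sample means of $b(X_i),B(X_i),W(X_i),g(X_i,\theta)$, and $g(X_i,\theta)g(X_i,\theta)'$. Define
$$
\Lambda(\Xi)=(B'\Xi^{-1}B)^{-1}B'\Xi^{-1},\qquad \Phi(\theta)=\Lambda(\Omega(\theta))\,b,\qquad D(\theta)=\frac{\partial\Phi(\theta)}{\partial\theta'} .
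$$
The $s$-step estimators are $\hat\theta_1=\Lambda(W)b$ and $\hat\theta_{s+1}=\Phi(\hat\theta_s)$. The iterated estimator $\hat\theta_\infty$ is their limit. If there is no limit, we let it be any measurably chosen fixed point of $\Phi$. One exists by Brouwer's theorem, because $\Phi$ is continuous and bounded (Lemma 2).

The conventional variance estimators are
$$
\tilde V(\hat\theta_1)=\Lambda(W)\Omega(\hat\theta_1)\Lambda(W)',\qquad 
\tilde V(\hat\theta_s)=\{B'\Omega(\hat\theta_{s-1})^{-1}B\}^{-1}\quad(2\le s\le\infty).
$$
With $\hat D=D(\hat\theta_1)$, the Windmeijer correction is
$$
\hat V_w(\hat\theta_2)=\tilde V(\hat\theta_2)+\hat D\tilde V(\hat\theta_2)+\tilde V(\hat\theta_2)\hat D'+\hat D\tilde V(\hat\theta_1)\hat D'. \tag{1}
$$

For a sample mean $\Xi=n^{-1}\sum_i\Xi_i$, let
$$
\chi_i(\theta,\Xi)=(B'\Xi^{-1}B)^{-1}\{B'\Xi^{-1}g(X_i,\theta)+B(X_i)'\Xi^{-1}g(\theta)-B'\Xi^{-1}\Xi_i\Xi^{-1}g(\theta)\}.
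$$
The double correction is $\hat V_{dc}(\hat\theta_s)=n^{-1}\sum_i\psi_{si}\psi_{si}'$, where
$$
\psi_{1i}=\chi_i(\hat\theta_1,W),\qquad \psi_{si}=\chi_i(\hat\theta_s,\Omega(\hat\theta_{s-1}))+D(\hat\theta_{s-1})\psi_{s-1,i}. \tag{2}
$$
For $s=1,2$ these are HKL's estimators. For $s\ge3$ the recursion repeats their construction.

For iterated GMM, both corrections have the form
$$
\{I-D(\hat\theta_\infty)\}^{-1}\,\Psi\,\{I-D(\hat\theta_\infty)\}^{-1\prime}. \tag{3}
$$
For $\hat V_w(\hat\theta_\infty)$, the matrix $\Psi$ is $\tilde V(\hat\theta_\infty)$. For $\hat V_{dc}(\hat\theta_\infty)$, it is the sample mean of $\chi_i\chi_i'$ at $(\hat\theta_\infty,\Omega(\hat\theta_\infty))$. We set the variances to infinity if $I-D$ is singular, but no result relies on this convention.

An argument $\hat\beta_s$ denotes the last diagonal element. The standard errors $\mathrm{se}$, $\mathrm{se}_w$, and $\mathrm{se}_{dc}$ are the square roots of $\tilde V/n$, $\hat V_w/n$, and $\hat V_{dc}/n$.

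## 3 Moments of the Corrected Standard Errors

**Assumption 1.**

(i) $X_1,\dots,X_n$ are i.i.d. with finite moments of all orders.

(ii) $X_i$ has a density $f_X$ with $\int f_X^{1+\eta}<\infty$ for some $\eta>0$.

(iii) $f_X$ is positive and continuous on an open dense set.

Assumption 1 requires neither correct specification nor a rank condition. It allows nondegenerate normal distributions, their finite mixtures, and some unbounded densities. It excludes discrete instruments other than the intercept.

We say that $Y$ has *moment index* $p_0$ if, for $p>0$, $E|Y|^p<\infty$ holds exactly when $p<p_0$.

**Theorem 1.** *Suppose that Assumption 1 holds in Model 1, 2, or 3, and fix a finite $s\ge1$. For all sufficiently large $n$:*

*(a) $\hat\beta_s$ and $\hat\beta_\infty$ have moment index $r+1$.*

*(b) $\mathrm{se}(\hat\beta_s)$, $\mathrm{se}(\hat\beta_\infty)$, and $\mathrm{se}_w(\hat\beta_2)$ have moment index $(r+1)/2$.*

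*(c) $\mathrm{se}_{dc}(\hat\beta_s)$ has moment index $(r+s)/(s+1)$.*

Part (a) extends the Mariano–Kinal threshold: updating the weight matrix costs the estimator no moments, however often it is done. Part (c) shows that updating does cost the robust standard error when $r\ge2$. Its index decreases to one as $s$ grows.

The following informal calculation, for $k=1$ and $s=2$, explains the difference between (b) and (c). The event $|B|\asymp\varepsilon$ has probability of order $\varepsilon^{r+1}$. On a fraction $\varepsilon$ of this event, $B$ is nearly orthogonal to $W^{-1}b$, so that $\hat\beta_1$ is moderate and $\hat D$ can be of order $\varepsilon^{-1}$. There $\tilde V(\hat\beta_1)\asymp\varepsilon^{-2}$, whereas $\hat V_{dc}(\hat\beta_1)\asymp\varepsilon^{-4}$. The product $\hat D^2\hat V_{dc}(\hat\beta_1)$ is then of order $\varepsilon^{-6}$ with probability of order $\varepsilon^{r+2}$. The loss comes from the interaction of the two corrections, a term that HKL retain for robustness.

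**Remark 1 (Sample size).** The required $n$ may depend on the model, the distribution, and $s$, but not on the order $p$ of the moment. We do not compute it.

## 4 Iterated GMM

By Theorem 1, the iterated estimator and its conventional standard error have as many moments as desired once $r$ is large. This fails for the corrected standard errors.

**Theorem 2.** *Suppose that Assumption 1 holds in Model 1, 2, or 3. Whatever the value of $r\ge1$, for all sufficiently large $n$,*
$$
E\hat V_w(\hat\beta_\infty)=E\hat V_{dc}(\hat\beta_\infty)=\infty .
$$
*In Models 1 and 2 with $k=1$ and $r\ge3$, both standard errors have moment index exactly $2$.*

The mechanism differs from that of Theorem 1. The proof uses samples in which $B$ stays away from rank deficiency and the iteration converges to a stable fixed point. That point is close to merging with a second fixed point. At distance $\tau$ from the merger, both variance estimators are at least of order $1/\tau$, which is not integrable. Discarding the samples in which the iteration fails to converge therefore does not help.

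## 5 A Lower Bound for Further Corrections

Fix $1\le s\le\infty$. Call a distribution $P$ *regular* if it satisfies Assumption 1 and $EB(X)$ has full column rank. When $s=\infty$, we also require the population iteration to converge to a fixed point at which $D$ has spectral radius below one. Under a regular $P$, the estimator $\hat\beta_s$ is asymptotically normal around its pseudo-true value. Let $V_s(P)$ be its asymptotic variance.

Let $M_n$ be the vector of sample means of all nonconstant monomials in $X_i$ up to some fixed degree. An *analytic correction* is an estimator of the form
$$
\hat V_n=\sum_{j=1}^J c_{jn}\,\varphi_j(M_n). \tag{4}
$$
The $c_{jn}$ are arbitrary constants. The $\varphi_j$ are fixed real Borel functions, continuous at almost every moment vector of a regular distribution.

This class covers the formulas of Section 2 and their degrees-of-freedom adjustments. It also covers plug-in estimators of higher-order variances, such as those based on the expansions of Newey and Smith (2004), and plug-in bias corrections of any finite order in $1/n$.

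**Theorem 3.** *In Model 1, 2, or 3, let $\hat V_n$ be an analytic correction with $\hat V_n\to_pV_s(P)$ for every regular $P$. Put $p=(r+s)/(s+1)$ if $s<\infty$, and $p=2$ if $s=\infty$. Under every distribution satisfying Assumption 1, for all sufficiently large $n$,*
$$
E|\hat V_n|^{p/2}=\infty .
$$
*In particular, $E|\hat V_n|=\infty$ if $r\le s+2$ or $s=\infty$.*

For finite $s$, Theorem 1(c) shows that the bound is attained. The double correction has as many moments as any robust analytic correction can have.

The conclusion also holds when the actual distribution is correctly specified. Robustness is what forces the additional loss: the conventional standard error is not robust, and it keeps the index $(r+1)/2$ for every $s$.

## 6 Finite Sample Bias and the Jackknife

Let $\hat\beta_{s,(i)}$ be the estimator with every step recomputed without observation $i$. Define
$$
\hat V_{jk}(\hat\beta_s)=n\sum_{i=1}^n(\hat\beta_{s,(i)}-\hat\beta_s)^2 .
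$$

**Theorem 4.** *In Model 1, 2, or 3, let $1\le s\le\infty$, let $P$ be regular, and let $r\ge2$. Then $n\operatorname{Var}(\hat\beta_s)=V_s(P)+O(n^{-1})$. Moreover, for all sufficiently large $n$:*

*(a) The bias $E\hat V_{dc}(\hat\beta_s)-n\operatorname{Var}(\hat\beta_s)$ is $O(n^{-1})$ if $s\le r-3$, and $+\infty$ otherwise.*

*(b) The bias $E\hat V_{jk}(\hat\beta_s)-n\operatorname{Var}(\hat\beta_s)$ is nonnegative and $O(n^{-1})$. In addition, $\hat V_{jk}(\hat\beta_s)-\hat V_{dc}(\hat\beta_s)=O_p(n^{-1})$.*

The sign in (b) is the inequality of Efron and Stein (1981), which Theorem 1(a) makes informative here. The condition $r\ge2$ cannot be relaxed, because the variance is infinite when $r=1$.

## 7 Examples

### 7.1 The simulation designs of HKL

At correct specification, HKL's cross-sectional and panel autoregression designs satisfy Assumption 1. The first has an error with conditional variance $z_1^2$, and (ii) holds for any $\eta<1$. The second is jointly normal.

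The cross-sectional design has $r=3$. For large $n$, the two-step estimator has index $4$, its Windmeijer standard error has index $2$, and its doubly corrected standard error has index $5/3$. The panel autoregression with four waves has $r=2$, and the three indices are $3$, $3/2$, and $4/3$. In both designs these standard errors have finite means, which is what HKL tabulate, but infinite variances.

With six waves, $r=9$. The double correction then has finite bias for six steps and infinite bias from the seventh on.

### 7.2 Weak instruments

**Proposition 1.** *Consider Model 1 with $k=1$ and any $q\ge2$. There is a distribution of $(z,e,v)$ with $E[(e,v)\mid z]=0$ that has the following property. Let $y=e$ and $x=z'\pi/\sqrt n+v$ for any fixed $\pi$. For every finite $s$, the statistics $\hat\beta_s$, $\mathrm{se}_w(\hat\beta_2)$, and $\mathrm{se}_{dc}(\hat\beta_s)$ converge in distribution. Their limits have the moment indices given in Theorem 1.*

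## Appendix: Proofs

### A.1 Notation

The letters $c$ and $C$ denote positive constants that may change from line to line. The $\iota_j$ are coordinate vectors.

In Models 2 and 3 we use the coordinates $w_1=x_1$, $w_t=\Delta x_t$, and $e_t=\Delta y_t$, so that $e_t=w_{t+1}$ in Model 3. We also replace the instruments $x_j$ by $w_j$. This is a nonsingular transformation of the moments and changes no statistic. The moment functions become $w_j(e_t-\beta w_t)$.

Let $M(X)\in\mathbb R^N$ list the monomials of degrees $1,\dots,L$, for a fixed $L\ge8$. Each $m\in\mathbb R^N$ defines a linear functional $E_m$ on polynomials of degree at most $L$, with $E_m1=1$ and $E_mM=m$. Replacing sample means by $E_m$ makes $b,B,W,\Omega,\Phi$, and $\theta_s$ functions of $m$. They depend only on the coordinates of degree at most four. Let $\nabla$ be the derivative in those coordinates, and let $\Sigma(m)$ be the covariance matrix of the corresponding monomials under $E_m$.

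Consider the nonnegative polynomials
$$
v'W(X)v\quad\text{and}\quad\{v'[b(X),B(X)]a\}^2,\qquad |v|=|a|=1. \tag{5}
$$
None is identically zero. This is immediate except for the second type in Model 3. There, for each $j$, the coefficients of $w_jw_t$ with $t>j$ inside the braces form the convolution of $(v_{jt})_t$ with the entries of $a$. A convolution of nonzero finite sequences is nonzero.

Let $\lambda(m)$ be the minimum of $E_m$ over the family (5). Let $\sigma(m)$ be the smaller of $1$ and the least singular value of $B$. Both functions are Lipschitz. Put $\rho=1+|m|+1/\lambda$ if $\lambda>0$, and $\rho=\infty$ otherwise. On $\{\rho\le R\}$,
$$
W\ \text{ and }\ \Omega(\theta)/(1+|\theta|^2)\ \text{ have eigenvalues in }[1/R,\,CR]\ \text{ for all }\theta. \tag{6}
$$
On this set, $Y\lesssim Z$ means $Y\le CR^CZ$.

Let $\mathcal M$ be the interior of the convex hull of the range of $M$. The moment vector of any distribution with a density lies in $\mathcal M$, since a supporting hyperplane would give a nonzero, nonnegative polynomial with mean zero.

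Conversely, each $m\in\mathcal M$ is interior to a polytope with vertices $M(x_j)$. Replace the point masses at $x_j$ by normal distributions with small variance. The perturbed polytope still contains $m$, so $m$ is the moment vector of a finite normal mixture. In particular, $\lambda>0$ and $\Sigma$ is positive definite on $\mathcal M$.

### A.2 Lemmas

Lemma 1 reduces expectations to Lebesgue integrals over $m$. Smoothing by summing several observations is a classical device; see Bhattacharya and Ghosh (1978).

We use the following consequence of the Remez inequality of Brudnyi and Ganzburg (1973). Let $Q$ range over a compact set of nonzero polynomials of bounded degree. Then, uniformly in $Q$, $R\ge1$, and $\tau>0$,
$$
\operatorname{vol}\{|x|\le R:\ |Q(x)|\le\tau\}\le CR^C\tau^c. \tag{7}
$$

**Lemma 1.** *Suppose that Assumption 1 holds.*

*(a) For every $K>0$ there is $C$ such that, for all large $n$, $M_n$ has a density bounded by $Cn^C\rho^{-K}$.*

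*(b) For every compact $\mathcal K\subset\mathcal M$ and every sufficiently large $n$, this density is bounded away from zero almost everywhere on $\mathcal K$.*

**Proof of Lemma 1:** (a) The partial derivatives of $M$, taken at all points, span $\mathbb R^N$. Otherwise a nonconstant polynomial would have zero gradient. We can therefore select one coordinate from each of $x_1,\dots,x_N$ so that the Jacobian determinant $\Delta$ of $S=\sum_{i\le N}M(x_i)$ in those coordinates is a nonzero polynomial.

With the other coordinates fixed, each value of $S$ has at most $L^N$ preimages with $\Delta\ne0$, by Bézout's theorem. The change of variables formula and (7) give, for any Borel set $A$,
$$
\operatorname{vol}\{|x|\le R:\ S\in A\}\le CR^C\{\tau^c+\operatorname{vol}(A)/\tau\}.
$$
Take $\tau=\operatorname{vol}(A)^{1/2}$, and let $R$ be a small negative power of $\operatorname{vol}(A)$. Hölder's inequality on the ball and Markov's inequality outside it yield $P(S\in A)\le C\operatorname{vol}(A)^c$. Hence $S$ has a density $f_S$. Applying the bound to its upper level sets shows that $f_S\in L^{p_1}$ for some $p_1>1$.

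Fix an integer $\ell$ with $\ell/(\ell-1)<p_1$. Since $S$ has all moments, Hölder's inequality gives $(1+|x|)^Kf_S\in L^{\ell/(\ell-1)}$. By Young's inequality and $1+|x+y|\le(1+|x|)(1+|y|)$, a sum of $\ell N$ copies of $M(X_i)$ has a density bounded by $C(1+|x|)^{-K}$.

Next, (7) and the same use of Hölder's and Markov's inequalities give $P(Q(X)\le\tau)\le C\tau^c$, uniformly over the family (5). Let $\lambda_J$ be the minimum of $\sum_{i\le J}Q(X_i)$ over that family. Suppose that $\lambda_J\le\tau$ and $\max_{i\le J}|X_i|\le1/\tau$. Then at some point of a fixed $\tau^5$-net of $(v,a)$, all $J$ terms are at most $C\tau$. Thus
$$
P(\lambda_J\le\tau)\le C_J\tau^{cJ-C}+J\,P(|X|>1/\tau),
$$
where $c$ and $C$ do not depend on $J$. So $E\lambda_J^{-K}<\infty$ for large $J$.

For $n\ge J+\ell N$, write $nM_n=S'+S''$, where $S'$ sums the last $\ell N$ observations. We have $\rho(M_n)\le(1+|S'|)(1+|S''|+n/\lambda_J)$. Integrating over $S'$ first,
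$$
E[\rho(M_n)^K1\{M_n\in A\}]\le Cn^N\operatorname{vol}(A)\,E(1+|S''|+n/\lambda_J)^K\le Cn^C\operatorname{vol}(A).
$$
This proves (a).

(b) Let $O$ be the open dense set in Assumption 1(iii). Some point of $O^N$ has $\Delta\ne0$. By the inverse function theorem, $f_S$ is bounded below on a ball with some center $s_0$ and radius $2\delta$. For any $\ell$, a sum of $\ell$ copies of $S$ then has a density bounded below on the ball with center $\ell s_0$ and radius $\ell\delta$.

The set $\mathcal K$ is interior to a polytope with vertices $M(x_j)$, $x_j\in O$. Put $C_0=\sum_j|M(x_j)|$ and fix $\ell$ with $\ell\delta>C_0+1$. For large $n$ and all $m\in\mathcal K$, the point $(nm-\ell s_0)/(n-\ell N)$ lies in the polytope. Rounding its weights shows that $nm-\ell s_0$ is within $C_0$ of a sum of $n-\ell N$ vertices.

There are finitely many such sums. For each of them, $\sum_{i\le n-\ell N}M(X_i)$ is within distance one of it with positive probability. Convolving with the remaining $\ell N$ observations proves (b). ∎

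**Lemma 2.** *For finite $s$, and for $s=\infty$ at the moment vector of a regular distribution, the doubly corrected variance is $\nabla\theta_s\,\Sigma\,\nabla\theta_s'$. In (3), the doubly corrected $\Psi$ is $\nabla\Phi\,\Sigma\,\nabla\Phi'$. On $\{\rho\le R,\ \sigma>0\}$, uniformly in $\theta$,*
$$
|\theta_1|+|\Phi(\theta)|\lesssim\sigma^{-1},\qquad |\nabla\theta_1|+|\nabla\Phi(\theta)|\lesssim\sigma^{-2},\qquad |D(\theta)|\lesssim\frac1{\sigma(1+|\theta|)}. \tag{8}
$$
*Consequently $|\nabla\theta_s|\lesssim\sigma^{-(s+1)}$ for finite $s$.*

**Proof of Lemma 2:** Let $\vartheta=\Lambda(\Xi)b$ and $\bar g=b-B\vartheta$. Differentiating $B'\Xi^{-1}\bar g=0$ gives
$$
d\vartheta=\Lambda(\Xi)\{db-dB\,\vartheta-d\Xi\,\Xi^{-1}\bar g\}+(B'\Xi^{-1}B)^{-1}dB'\,\Xi^{-1}\bar g. \tag{9}
$$
In the direction $M(X_i)-M_n$, the centering terms vanish by the first-order condition, and (9) equals $\chi_i$. So (2) is the chain rule, which proves the formulas for finite $s$ and for $\Psi$.

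At a regular moment vector with $s=\infty$, the iteration enters in finitely many steps a neighborhood that $\Phi$ contracts in a suitable norm. The same holds for nearby $m$. Hence regularity is an open condition, $\theta_\infty$ is locally smooth, and $\nabla\theta_\infty=(I-D)^{-1}\nabla\Phi$.

Rescaling $\Xi$ does not change $\Lambda(\Xi)$. Thus (6) gives $|\Lambda|\lesssim\sigma^{-1}$ and $|\bar g|\lesssim1$. Now (8) follows from (9) and $|\partial_j\Omega\,\Omega^{-1}|\lesssim(1+|\theta|)^{-1}$. The last claim follows by induction. ∎

Integrating the pointwise bound on $\nabla\theta_s$ would not give the sharp threshold. The next lemma also uses the fact that a rational function of bounded degree cannot be steep on a long interval without becoming large.

**Lemma 3.** *For $0<\varepsilon\le1$, let $A_\varepsilon=\{\rho\le R,\ \varepsilon/2<\sigma\le\varepsilon\}$. For finite $s$,*
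$$
\operatorname{vol}\{\rho\le R,\ \sigma\le\varepsilon\}\lesssim\varepsilon^{r+1},\qquad \int_{A_\varepsilon}|\nabla\beta_s|\,dm\lesssim\varepsilon^{r-1}.
$$

**Proof of Lemma 3:** In Models 2 and 3, the entries of $B$ are $q=r+1$ distinct coordinates of $m$. This gives the first bound.

In Model 1 we may assume $\varepsilon\le1/(4R)$, since the total volume is at most $CR^N$. Let $|Bv|\le\varepsilon$ with $|v|=1$. The exogenous columns of $B$ are columns of $W$, so (6) forces $|v_j|\ge c/R^2$ for some endogenous $j$. Column $j$ is then within $CR^2\varepsilon$ of the span of the other $k-1$ columns. Its entries are $q$ coordinates of $m$ that do not enter those columns. Fubini's theorem gives the exponent $q-k+1$.

For the second bound, fix a coordinate direction. By Cramer's rule, $\beta_s$ is a ratio of fixed polynomials on $\{\lambda>0,\sigma>0\}$. On each line it is therefore constant or takes each value at most $C$ times. Since $|\beta_s|\lesssim\varepsilon^{-1}$ on $A_\varepsilon$, its absolute derivative along the line has integral $\lesssim\varepsilon^{-1}$ over the part of the line in $A_\varepsilon$.

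Because $\lambda$ and $\sigma$ are Lipschitz, a line that meets $A_\varepsilon$ meets $\{\rho\le2R,\ \sigma\le2\varepsilon\}$ in length at least $c\varepsilon/R$. By the first bound, the set of such lines has measure $\lesssim\varepsilon^r$. Multiply the two estimates and sum over directions. ∎

All the lower bounds use one family of moment vectors. Write $B=[B_1,h]$, where $h$ is the last column.

**Lemma 4.** *In each model there exist a point $\theta^\circ=(0,\beta_0)$, linearly independent vectors $b^\circ,u^\circ$ whose first $k-1$ entries vanish, and an affine map $(\mu,\varepsilon)\mapsto m(\mu,\varepsilon)$ on $\mathbb R^3\times\mathbb R$ with $m(0,0)\in\mathcal M$, such that the following hold at $m(\mu,\varepsilon)$ for small $(\mu,\varepsilon)$.*

*(a) $B_1=[I_{k-1},0]'$, $h=\varepsilon u^\circ$, $b=b^\circ+\beta_0h$, and $[B_1,u^\circ]'W^{-1}b^\circ=0$.*

*(b) If $\varepsilon\ne0$, then $\theta_1=\theta^\circ$ and*
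$$
\Phi(\theta)=\big(2\gamma(\theta)\alpha,\ \beta_0+F_\mu(\theta)/\varepsilon\big).
$$
*The functions $\gamma$ and $F_\mu$ are smooth, even in $\alpha$, and free of $\varepsilon$. Also $0<\gamma\le1/4$, and $F_\mu$ is linear in $\mu$.*

*(c) The linear map $\mu\mapsto(F_\mu,\partial_\beta F_\mu,\partial_\beta^2F_\mu)(\theta^\circ)$ is invertible.*

**Proof of Lemma 4:** Let $Q_\mu(\beta)=\mu_0-2\mu_1\beta+\mu_2\beta^2$. In every model, $\theta_1=\theta^\circ$ will follow from (a).

*Model 1.* Let the nonconstant instruments and $e_0,e_{k_1+1},\dots,e_k$ be independent $N(0,1)$. Put
$$
y=z_k+e_0,\qquad x_j=z_j+e_j\quad(k_1<j<k),\qquad x_k=e_k .
$$
Start from the moment vector of this distribution. Add $\varepsilon$ to the moment of $z_{k+1}x_k$. Add $\mu_0,\mu_1,\mu_2$ to the moments of $z_kz_{k+1}$ times $y^2$, $yx_k$, $x_k^2$, respectively. Then $W=I$, and (a) holds with $b^\circ=\iota_k$, $u^\circ=\iota_{k+1}$, and $\beta_0=0$.

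Direct calculation gives
$$
\Omega(\theta)\iota_k=(-2\alpha',\ 1/\gamma,\ Q_\mu(\beta),\ 0,\dots,0)',\qquad 1/\gamma=4+\beta^2+E\Big(\sum_{j<k}x_j\alpha_j\Big)^2 .
$$
The vector $\bar g=\gamma\Omega\iota_k$ satisfies $B'\Omega^{-1}\bar g=0$ and $b-\bar g=B\,(2\gamma\alpha',-\gamma Q_\mu/\varepsilon)'$. This proves (b) with $F_\mu=-\gamma Q_\mu$. Part (c) follows because $\gamma>0$.

*Models 2 and 3.* Start from independent $N(0,1)$ coordinates. Then $b=h=0$, and $W$ and $\Omega(\beta)$ are block diagonal in the instrument index $j$. The block $\Omega_{11}(\beta)$ for $j=1$ is $(1+\beta^2)I$ in Model 2. In Model 3 it also has $-\beta$ on the first off-diagonals.

Add a small fixed $c_0>0$ to the moment of $w_1e_T$. Add $\varepsilon$ to that of $w_{T-1}w_T$ and $\beta_0\varepsilon$ to that of $w_{T-1}e_T$, where $\beta_0$ is chosen below. These changes affect neither $W$ nor $\Omega$. They give (a) with $b^\circ=c_0\iota_{(1,T)}$ and $u^\circ=\iota_{(T-1,T)}$.

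Now add $\mu_0,\mu_1,\mu_2$ to the moments of $w_1w_{T-1}$ times $e_T^2$, $e_Tw_T$, $w_T^2$. In the columns $(1,t)$ of $\Omega$, only row $(T-1,T)$ changes. It gains $Q_\mu(\beta)$ at $t=T$. In Model 3 it also gains $\mu_1-\beta\mu_2$ at $t=T-1$.

Let $\nu=c_0\Omega_{11}(\beta)^{-1}\iota_T$, padded with zeros outside the first block. Then $\nu_T>0$. The ratio $\varrho=\nu_{T-1}/\nu_T$ is zero in Model 2, and is $O(1/\beta)$ as $\beta\to\infty$ in Model 3. We have $h'\nu=0$ and $\Omega\nu=b^\circ-F_\mu u^\circ$, where
$$
F_\mu(\beta)=-\nu_T\{\mu_0+\mu_1(\varrho-2\beta)+\mu_2(\beta^2-\beta\varrho)\}.
$$
Taking $\bar g=\Omega\nu$ proves (b), in which $\gamma$ plays no role. The three coefficient functions of $F_\mu$ are real analytic and have different orders of growth. Their Wronskian is therefore nonzero at some $\beta_0$, which gives (c). ∎

### A.3 Proofs of the main results

**Proof of Theorem 1:** We first prove the upper bounds and then the lower bounds.

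*Step 1: Upper bounds.* By Lemma 1(a), for any nonnegative function $Y$,
$$
EY(M_n)\le Cn^C\sum_{R=2,4,8,\dots}R^{-K}\sum_{\varepsilon=1,1/2,1/4,\dots}\int_{A_\varepsilon}Y\,dm. \tag{10}
$$
It suffices to bound each integral by $CR^C$ times a positive power of $\varepsilon$. The exponent of $R$ will be bounded for $p\le r+1$, so one choice of $K$ serves all $p$.

By (8), $|\theta_s|\lesssim\sigma^{-1}$, and the same holds for every fixed point. By (6), (8), and (1), the variance estimators in (b) are $\lesssim\sigma^{-4}$. Lemma 3 bounds the integrals of the $p$th powers in (a) and (b) by $CR^C\varepsilon^{r+1-p}$ and $CR^C\varepsilon^{r+1-2p}$, as required.

For (c), Lemma 2 gives $V_{dc}\lesssim|\nabla\beta_s|^2$. If $p\ge1$, Lemmas 2 and 3 give
$$
\int_{A_\varepsilon}|\nabla\beta_s|^p\lesssim\varepsilon^{-(s+1)(p-1)}\varepsilon^{r-1}=\varepsilon^{r+s-(s+1)p}.
$$
If $p<1$, Hölder's inequality gives the bound $\varepsilon^{(r-1)p+(r+1)(1-p)}=\varepsilon^{r+1-2p}$, whose exponent is positive. So all moments below the stated indices are finite, and they grow at most polynomially in $n$.

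*Step 2: Coordinates for the lower bounds.* By Lemma 4(c), choose a small $\mu$ with $F_\mu(\theta^\circ)=0$ and $\partial_\beta F_\mu(\theta^\circ)>0$. Put $m^*=m(\mu,0)\in\mathcal M$. By Lemma 1(b), it suffices to show that the relevant Lebesgue integrals diverge near $m^*$.

We may work on the slice where the first $k-1$ entries of $h$ vanish. To see this, consider in Model 1 the substitution $x_k\mapsto x_k+\sum_{j<k}a_jx_j$. It leaves $\beta_s$, the $\beta$-coordinates of the fixed points, and their variance formulas unchanged. It changes $h$ by $B_1a$. Since $B_1=[I,0]'$ at $m^*$, the vector $a$ and a point of the slice form smooth local coordinates for $m$.

On the slice, write $h=\varepsilon u$ with $\varepsilon>0$, and let $\bar m$ collect the other coordinates of $m$. If $u$ ranges over an affine hyperplane of $\mathbb R^{r+1}$ that misses the origin, the volume element is proportional to $\varepsilon^r\,d\varepsilon\,du\,d\bar m$. The GMM solution with weight $\Xi^{-1}$ is $(A,F/\varepsilon)$, where
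$$
(A',F)'=(U'\Xi^{-1}U)^{-1}U'\Xi^{-1}b,\qquad U=[B_1,u]. \tag{11}
$$
For $\Xi=W$ or $\Xi=\Omega(\theta)$, this expression is smooth in all its arguments, including at $\varepsilon=0$.

*Step 3: Parts (a) and (b).* Take $u$ near $b^\circ$. At $u=b^\circ$ and $m=m^*$, (11) equals $(0,1)$ for every $\Xi$. By (6), the normalized weights range over a compact set of positive definite matrices. Hence $|A|\le1$ and $1/2\le F\le2$ nearby, for all of them.

Every iterate and every fixed point therefore has bounded $\alpha$ and $\beta\asymp\varepsilon^{-1}$. Since $\int_0\varepsilon^{r-p}d\varepsilon=\infty$ for $p\ge r+1$, part (a) follows.

At any such $\theta$, the last diagonal element of $(B'\Omega^{-1}B)^{-1}$ is at least $(h'\Omega^{-1}h)^{-1}\asymp\varepsilon^{-4}$. Also, $\tilde V(\theta_1)-\tilde V(\theta_2)$ is positive semidefinite by the Gauss–Markov theorem. This proves (b) for the conventional standard errors.

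Since $\alpha$ is bounded, $\partial_\beta\Omega=2\Omega/\beta+O(1)$. By (9) and $\Lambda\bar g=0$, the last column of $D(\theta_1)$ is $O(\varepsilon)$. Rewrite (1) as
$$
(I+D)\tilde V(\theta_2)(I+D)'+D\{\tilde V(\theta_1)-\tilde V(\theta_2)\}D'.
$$
By the Cauchy–Schwarz inequality, its last diagonal element is at least $(1+D_{kk})^2/(h'\Omega^{-1}h)\asymp\varepsilon^{-4}$. This completes (b).

*Step 4: Part (c).* Now take $u=u^\circ+\zeta b^\circ+u_\perp$. Here $\zeta$ is a scalar, and $u_\perp$ lies in the orthogonal complement of $u^\circ$ and $b^\circ$ in $\mathbb R^{r+1}$. Using (11), write
$$
\theta_1=(A_1,F_1/\varepsilon),\qquad \Phi(\theta)=(A(\theta),F(\theta)/\varepsilon).
$$
At the base point $u=u^\circ$, $m=m^*$, Lemma 4 gives $(A_1,F_1)=0$ and $(A,F)=(2\gamma\alpha,F_\mu)$. At the same point, (9) gives
$$
\partial_\zeta F_1=[(U'W^{-1}U)^{-1}]_{kk}\ b^{\circ\prime}W^{-1}b^\circ>0 .
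$$

Let $4c_1=\partial_\beta F_\mu(\theta^\circ)$ and $\mathcal B=\{|\alpha|\le\delta,\ |\beta-\beta_0|\le\delta\}$. Recall that $F_\mu$ and $\partial_\alpha F_\mu$ vanish at $\theta^\circ$. Choose $\delta$ small, and then take $(\varepsilon,u,\bar m)$ close to the base point. On $\mathcal B$ we obtain
$$
\partial_\beta F\ge3c_1,\qquad|\partial_\alpha F|\le c_1,\qquad\pm F(\alpha,\beta_0\pm\delta)\ge c_1\delta,\qquad|A|\le\delta. \tag{12}
$$
We may also assume $|A_1|\le\delta$ and $\partial_\zeta F_1\ge c$. Fix a small $\zeta_0>0$. Restrict $(\varepsilon,u_\perp,\bar m)$ further so that $\pm F_1\ge c$ at $\zeta=\pm\zeta_0$.

Fix $(\varepsilon,u_\perp,\bar m)$, and let a dot denote the derivative in $\zeta$. We claim that, for small $\varepsilon$ and each $j\le s$, there is an interval $I_j$ of length at least $c\varepsilon^{j-1}$ on which
$$
|\alpha_j|\le\delta,\qquad|\dot\alpha_j|\le\dot\beta_j\asymp\varepsilon^{-j},\qquad\beta_j(I_j)\supset[\beta_0-\delta,\beta_0+\delta].
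$$
The constants do not depend on $(\varepsilon,u_\perp,\bar m)$.

For $j=1$, take $I_1=[-\zeta_0,\zeta_0]$. Given $I_j$, let $I_{j+1}$ be the subinterval that $\beta_j$ maps onto $[\beta_0-\delta,\beta_0+\delta]$. Its length is at least $c\varepsilon^j$, and $\theta_j\in\mathcal B$ on it. By (12),
$$
\dot\beta_{j+1}=\varepsilon^{-1}\{\partial_\beta F\,\dot\beta_j+\partial_\alpha F\,\dot\alpha_j+O(1)\}\asymp\varepsilon^{-j-1},\qquad\dot\alpha_{j+1}=O(\varepsilon^{-j}),
$$
and $|\alpha_{j+1}|\le\delta$. At the two endpoints of $I_{j+1}$, the value of $\beta_{j+1}$ is at most $-c_1\delta/\varepsilon$ and at least $c_1\delta/\varepsilon$. This proves the claim.

Since $|\dot m|=\varepsilon|b^\circ|$, we have $|\nabla\beta_s|\ge c\varepsilon^{-s-1}$ on $I_s$. The matrix $\Sigma$ is uniformly positive definite near $m^*$. The integral of $V_{dc}^{p/2}$ is therefore at least
$$
c\int_0\varepsilon^{r}\,\varepsilon^{s-1}\,\varepsilon^{-(s+1)p}\,d\varepsilon ,
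$$
which is infinite for $p\ge(r+s)/(s+1)$. ∎

**Proof of Theorem 2:**

*Step 1: Merging fixed points.* By Lemma 4(c), for small $\varepsilon>0$ and $\omega\ge0$ there is $\mu=O(\varepsilon)$, continuous in $\omega$, such that
$$
\beta_0+F_\mu(0,\beta)/\varepsilon=\beta+(\beta-\beta_0-\omega)^2+O(|\beta-\beta_0-\omega|^3).
$$
Fix $\varepsilon$ so small that the resulting vectors $m^\omega=m(\mu,\varepsilon)$ lie in $\mathcal M$. At $(\theta^\circ,m^0)$, the derivative of $\Phi$ is $D^\circ=\operatorname{diag}(2\gamma I,1)$, with $0<2\gamma\le1/2$.

Write $\Phi=(\Phi_\alpha,\Phi_\beta)$. Choose a small box $\mathcal B$ as above, and then a neighborhood $\mathcal U$ of $m^0$, so that $|\Phi_\alpha|<\delta$ and $\|D-D^\circ\|\le1/10$ in operator norm on $\mathcal B\times\mathcal U$. Then $D$ maps the cone $\mathcal C=\{(\alpha,\beta):|\alpha|\le\beta\}$ into itself. Write $\theta\preceq\vartheta$ if $\vartheta-\theta\in\mathcal C$. Since $\mathcal B$ is convex, $\Phi$ preserves this order on $\mathcal B$.

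The map $\alpha\mapsto\Phi_\alpha(\alpha,\beta)$ is a contraction, so it has a unique fixed point $\bar\alpha(\beta,m)$, which is smooth. At $m=m^\omega$ it is zero. The fixed points of $\Phi$ in $\mathcal B$ correspond to the zeros of
$$
f(\beta,m)=\Phi_\beta(\bar\alpha(\beta,m),\beta)-\beta .
$$
By taking $\mathcal B$ and then $\mathcal U$ small enough, we also ensure $1\le\partial_\beta^2f\le3$.

Fix $\omega\in(0,\delta/4)$ with $m^\omega$ interior to $\mathcal U$. Put $\theta^*=(0,\beta_0+\omega)$ and $\tau(m)=-\min_{|\beta-\beta_0|\le\delta}f(\beta,m)$. The function $\tau$ is smooth near $m^\omega$ and vanishes there. Its gradient is nonzero by the envelope theorem, because varying $\mu$ changes $F_\mu(\theta^*)$.

Let $m$ be near $m^\omega$ with $\tau(m)>0$. Then $f$ has two zeros. The smaller one gives a fixed point $\theta^-$ near $\theta^*$, at which
$$
0<-\partial_\beta f\le C\sqrt\tau. \tag{13}
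$$

*Step 2: The iteration converges to $\theta^-$.* At $m^\omega$, both $\theta^*-\theta_1=(0,\omega)$ and $\Phi(\theta_1)-\theta_1=(0,f(\beta_0,m^\omega))$ are interior to $\mathcal C$. For nearby $m$ with $\tau>0$, we therefore have $\theta_1\preceq\theta_2$ and $\theta_1\preceq\theta^-$. The order interval between $\theta_1$ and $\theta^-$ lies in $\mathcal B$, because $\omega<\delta/4$.

By induction, $\theta_j\preceq\theta_{j+1}\preceq\theta^-$. Thus $\beta_j$ is increasing and bounded, and $|\alpha_{j+1}-\alpha_j|\le\beta_{j+1}-\beta_j$. The sequence converges to a fixed point in the order interval, which must be $\theta^-$.

This fixed point is stable. Since $D^\circ$ is symmetric and $\|D-D^\circ\|\le1/10$, the matrix $D$ has $k-1$ eigenvalues of modulus at most $0.6$ and one real eigenvalue in $[0.9,1.1]$. The Schur complement formula gives
$$
\det(I-D)=-\partial_\beta f\cdot\det(I-\partial_\alpha\Phi_\alpha)>0,\qquad[(I-D)^{-1}]_{kk}=-1/\partial_\beta f. \tag{14}
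$$
The first relation shows that the last eigenvalue is below one.

*Step 3: Divergence.* Both choices of $\Psi$ in (3) are positive definite at $(\theta^*,m^\omega)$. This is clear for the Windmeijer correction. For the double correction it suffices, by Lemma 2, that $\nabla\Phi$ have rank $k$. In Models 2 and 3 this follows by varying $\mu$. In Model 1, varying the moments of $zy$ changes $b$ freely and leaves $B$ and $\Omega(\theta^*)$ fixed, and $\Lambda$ has rank $k$.

By (13) and (14), both variance formulas are at least $c/\tau(m)$ on $\{\tau>0\}$ near $m^\omega$. Since $\tau$ can be used as a local coordinate, their integrals diverge. Lemma 1(b) gives the first claim.

*Step 4: Sharpness.* In Models 1 and 2 with $k=1$, the entries of $b$ are coordinates of $m$ that do not enter $h$, $W$, or $\Omega$. Fix the other coordinates, and work on $\{\rho\le R\}$. Write $\Phi(\beta)=\Lambda_\beta b$. Since $\Lambda_\beta h=1$, we have $1/|h|\le|\Lambda_\beta|\lesssim1/|h|$.

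A number $\beta$ is a fixed point exactly when $b=h\beta+\bar g$ with $\Lambda_\beta\bar g=0$. In that case $|\beta|\lesssim1/|h|$, $|\bar g|\lesssim1$, and $D=(\partial_\beta\Lambda_\beta)\bar g$. By Sard's theorem, almost every $b$ has no fixed point with $D=1$. For $1\le p<2$, changing variables from $b$ to $(\beta,\bar g)$ gives
$$
\int\sum_{\beta:\Phi(\beta)=\beta}|1-D|^{-p}\,db\ \le\ \int_{|\beta|\lesssim1/|h|}\frac1{|\Lambda_\beta|}\int_{\Lambda_\beta\bar g=0,\ |\bar g|\lesssim1}|1-(\partial_\beta\Lambda_\beta)\bar g|^{1-p}\,d\bar g\,d\beta\ \lesssim\ 1 .
$$
The last inequality holds because the average of $|1-t|^{1-p}$ over $[-a,a]$ is bounded uniformly in $a>0$.

By (6) and (8), the square roots of both variance formulas are $\lesssim\sigma^{-2}|1-D|^{-1}$. Their $p$th powers thus have integral $\lesssim\varepsilon^{r+1-2p}$ over $A_\varepsilon$. For $r\ge3$ the exponent is positive, and (10) applies. ∎

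**Proof of Theorem 3:** We may enlarge $M_n$ so that $L\ge8$. Let $\mathcal R\subset\mathcal M$ be the set of moment vectors of regular distributions. It is open. On it, the delta method gives $V_s(P)=V_s(m):=\nabla\beta_s\,\Sigma\,\nabla\beta_s'$, which is the doubly corrected formula.

Step 4 of the proof of Theorem 1, or Steps 1–3 of the proof of Theorem 2 if $s=\infty$, supplies a set $A\subset\mathcal R$ with compact closure in $\mathcal M$ such that
$$
\int_AV_s(m)^{p/2}\,dm=\infty. \tag{15}
$$

Rewrite (4) in a basis of its span, so that the $\varphi_j$ are linearly independent modulo null sets on $\mathcal R$. Since $M_n$ has a density, this almost surely leaves $\hat V_n$ unchanged on $\{M_n\in\mathcal R\}$. That event has probability tending to one under each regular distribution.

There are then points $m_1,\dots,m_J\in\mathcal R$ at which all the $\varphi_j$ are continuous and the matrix $[\varphi_j(m_l)]$ is nonsingular. Draw independent samples from regular distributions with these moment vectors. The matrix $[\varphi_j(M_n^{(l)})]$ converges in probability to $[\varphi_j(m_l)]$. Its product with $c_n=(c_{1n},\dots,c_{Jn})'$ converges by consistency. Hence $c_n$ has a limit $c^*$. Consistency at the other continuity points now gives $\sum_jc_j^*\varphi_j=V_s$ almost everywhere on $\mathcal R$.

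The vectors $a$ with $\int_A|\sum_ja_j\varphi_j|^{p/2}<\infty$ form a linear subspace of $\mathbb R^J$, which is closed. By (15), it does not contain $c^*$. It therefore does not contain $c_n$ for large $n$. Lemma 1(b) completes the proof. ∎

**Proof of Theorem 4:** Let $m_P=EM(X)$. Let $\phi$ be a smooth, compactly supported function of the coordinates of degree at most four that equals $\beta_s$ near $m_P$.

Since $X$ has all moments, $P(|M_n-m_P|>\delta)=O(n^{-K})$ for every $\delta>0$ and $K$. Since $r\ge2$, Step 1 of the proof of Theorem 1 gives $E|\hat\beta_s|^{5/2}\le Cn^C$. By Hölder's inequality,
$$
E\{\hat\beta_s-\phi(M_n)\}^2=O(n^{-K})\quad\text{for every }K.
$$
We may thus replace $\hat\beta_s$ by $\phi(M_n)$ in the variance and in the jackknife.

Expand $\phi$ around $m_P$. The third central moments and the fourth absolute central moment of $M_n$ are $O(n^{-2})$. Hence $n\operatorname{Var}\phi(M_n)=V_s(P)+O(n^{-1})$.

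(a) If $s\le r-3$, some moment of $\hat V_{dc}$ of order above one is at most $Cn^C$. The same truncation, followed by a second-order expansion of $V_s(m)$, gives $E\hat V_{dc}=V_s(P)+O(n^{-1})$. Otherwise the mean is infinite by Theorem 1(c) or Theorem 2.

(b) The Efron–Stein inequality states that $\operatorname{Var}(Z)\le\sum_iE(Z-Z_i)^2$ for square integrable functions of independent observations, whenever $Z_i$ does not depend on observation $i$ (Boucheron, Lugosi, and Massart, 2013, Theorem 3.1). This gives the sign.

Deleting observation $i$ changes $M_n$ by $-\{M(X_i)-M_n\}/(n-1)$. Expanding around $M_n$ gives
$$
E\big|\hat V_{jk}-(\nabla\phi\,\Sigma\,\nabla\phi')(M_n)\big|=O(n^{-1}).
$$
The function $\nabla\phi\,\Sigma\,\nabla\phi'$ is smooth with polynomially bounded derivatives, so its mean at $M_n$ is $V_s(P)+O(n^{-1})$. It equals $\hat V_{dc}$ with probability tending to one. Both remaining claims follow. ∎

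**Proof of Proposition 1:** Take a finite normal mixture with the moment vector $m^*$ from the proof of Theorem 1. Multiply its $(y,x)$ by an independent random sign, and call the result $(e,v)$. This makes $E[(e,v)\mid z]=0$ and preserves $W$ and $\Omega(\cdot)$.

Along the stated sequence, $\sqrt n(b,h)$ converges in distribution to a nondegenerate normal vector. The matrices $W$ and $\Sigma$ and the coefficients of $\Omega(\cdot)$ converge in probability. In $(b,h)$, the function $\beta_s$ is homogeneous of degree zero and $V_w$ is homogeneous of degree $-2$.

By Lemma 2 and the continuous mapping theorem, $\hat\beta_s$, $\mathrm{se}_w^2$, and $\mathrm{se}_{dc}^2$ converge in distribution to
$$
\beta_s,\qquad V_w,\qquad\nabla_{b,h}\beta_s\,\Sigma_{b,h}\,\nabla_{b,h}\beta_s',
$$
evaluated at the normal vector. Here $W$ and $\Omega(\cdot)$ are fixed at their values under $m^*$, and $\Sigma_{b,h}$ is the covariance matrix of $(ze,zv)$.

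The normal density on $\mathbb R^{2q}$ is locally bounded below and decays faster than every power. It can therefore replace Lemma 1. The proofs of Lemma 3 and Theorem 1 apply with integration over $(b,h)$ alone, since the lower bounds differentiate only in $h$ and are uniform in the remaining coordinates. This gives the three indices. ∎

## References

Andrews, I., J. Chen, and O. Tecchio (2025). The purpose of an estimator is what it does: Misspecification, estimands, and over-identification. arXiv:2508.13076.

Andrews, I., and A. Mikusheva (2026). AI in econometric theory: An example. arXiv:2610.35831.

Bhattacharya, R. N., and J. K. Ghosh (1978). On the validity of the formal Edgeworth expansion. *Annals of Statistics* 6, 434–451.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Brudnyi, Yu. A., and M. I. Ganzburg (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya* 7, 345–356.

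Efron, B., and C. Stein (1981). The jackknife estimate of variance. *Annals of Statistics* 9, 586–596.

Hall, A. R., and A. Inoue (2003). The large sample behaviour of the generalized method of moments estimator in misspecified models. *Journal of Econometrics* 114, 361–394.

Hansen, B. E., and S. Lee (2021). Inference for iterated GMM under misspecification. *Econometrica* 89, 1419–1447.

Hwang, J., B. Kang, and S. Lee (2022). A doubly corrected robust variance estimator for linear GMM. *Journal of Econometrics* 229, 276–298.

Kang, B. (2026). Efficient GMM and weighting matrix under misspecification. arXiv:2605.04961.

Kinal, T. W. (1980). The existence of moments of $k$-class estimators. *Econometrica* 48, 241–249.

Lee, S. (2014). Asymptotic refinements of a misspecification-robust bootstrap for generalized method of moments estimators. *Journal of Econometrics* 178, 398–413.

Mariano, R. S. (1972). The existence of moments of the ordinary least squares and two-stage least squares estimators. *Econometrica* 40, 643–652.

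Newey, W. K., and R. J. Smith (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* 72, 219–255.

Sargan, J. D. (1974). The validity of Nagar's expansion for the moments of econometric estimators. *Econometrica* 42, 169–176.

Sargan, J. D. (1978). On the existence of the moments of 3SLS estimators. *Econometrica* 46, 1329–1350.

Windmeijer, F. (2000). A finite sample correction for the variance of linear two-step GMM estimators. Institute for Fiscal Studies working paper.

Windmeijer, F. (2005). A finite sample correction for the variance of linear efficient two-step GMM estimators. *Journal of Econometrics* 126, 25–51.
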